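# Exact Asymptotics of the Brownian Approximation Error for Partial-Sum Processes of Nonlinear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized cumulative error of stochastic approximation converges to Brownian motion. Known error bounds compare this path with a Brownian motion that follows the noise of the algorithm. We ask how close the closest Brownian motion is. For nonlinear recursions with martingale-difference noise and step sizes $\eta t^{-\alpha}$, $2/3\le\alpha<1$, we prove that the Prokhorov distance of each nondegenerate projection from its limit is asymptotic to a constant times $T^{-(1-\alpha)/2}\sqrt{\log T}$, and we identify the constant. It solves a variational problem, which we evaluate in dimension one. There, following the noise loses a factor $3.387\ldots$. Even when the path is Gaussian, no jointly Gaussian coupling is optimal. The method also gives the exact Wasserstein constant in the functional central limit theorem for Ornstein–Uhlenbeck processes.

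**MSC2020 subject classifications.** Primary 60F17; secondary 62L20, 60G15, 41A44.

## 1. Introduction

Stochastic approximation (SA) locates the root of a function from noisy evaluations, and averaging its iterates makes it asymptotically efficient [2]. The normalized partial sums of the iterate errors form a path $\Phi_T$ that converges to Brownian motion. This limit supports online inference without covariance estimation [3, 4].

Li, Liang, and Zhang [1] recently bounded the Prokhorov distance between a projection of $\Phi_T$ and its limit. One term in their bound, $T^{-(1-\alpha)/2}\sqrt{\log T}$, comes from the recursion itself: each noise input is released gradually, so the path is locally too smooth. They call this *algorithmic smoothing* and show that its order is attained in one scalar Gaussian model.

Their upper bound compares $\Phi_T$ with the partial sums of its own noise. The Prokhorov distance, however, is an infimum over all couplings. Another Brownian motion could look ahead to correct the delay, and could treat rare large fluctuations differently from typical ones. This suggests the following question.

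> *How close is the closest Brownian motion to the SA path, and is it the one generated by the noise?*

### 1.1 Our contributions

Let $h=1/(T\eta_T)$, the memory of the recursion as a fraction of the horizon. For every model satisfying the assumptions of Section 2, we prove
$$
d_{\rm P}(\theta^\top\Phi_T,\sigma W)\sim\kappa\sqrt{3h\log(1/h)} .
$$
The constant $\kappa$ is the largest gap between the standard deviations that a normalized linear statistic has under Brownian motion and under an integrated Ornstein–Uhlenbeck process.

That such a gap obstructs every coupling is fairly direct. The main point is that there is no other obstruction. We prove this by joining nonlinear couplings on overlapping windows.

In dimension one we show that the best statistic is a second difference, which gives $\kappa$ explicitly. We then compare the optimum with the noise-driven coupling and with all jointly Gaussian couplings.

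### 1.2 Notation

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$, and $\|\cdot\|_{L^2}$ for the root mean square of a random vector. The total variation of $F$ on $\mathbb R$ is $\mathrm{TV}(F)$, and $W$ is standard scalar Brownian motion. Constants $C,c$ do not depend on $T$. Throughout,
$$
h=(T\eta_T)^{-1},\qquad R=\sqrt{3\log(1/h)},\qquad \delta_T=\sqrt h\,R .
$$

### 1.3 Organization

Section 2 gives the setting and Section 3 the results. Section 4 constructs the coupling and proves the matching lower bound. Section 5 reviews earlier work. Appendix A reduces the SA path to a Gaussian path, and Appendix B evaluates the scalar constant.

## 2. Preliminaries

### 2.1 The partial-sum path and path-space metrics

From a deterministic $x_1\in\mathbb R^d$, let
$$
x_{t+1}=x_t-\eta_tg(x_t)+\eta_t\epsilon_t,\qquad \Delta_t=x_t-x^\star .
$$
The noise is adapted to a filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial. The paths $\Phi_T$ and $M_T$ linearly interpolate
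$$
\Phi_T(n/T)=T^{-1/2}\sum_{t\le n}\Delta_{t+1},\qquad M_T(n/T)=T^{-1/2}\sum_{t\le n}\epsilon_t .
$$

As in [1], $d_{\rm P}$ is the Prokhorov distance for the Skorokhod metric
$$
d_{\rm S}(x,y)=\inf_\lambda\Big\{\sup_{s<t}\Big|\log\frac{\lambda(t)-\lambda(s)}{t-s}\Big|\vee\|x-y\circ\lambda\|_\infty\Big\},
$$
where $\lambda$ ranges over the increasing homeomorphisms of $[0,1]$. We write $d_{\rm P}^\infty$ for the Prokhorov distance under the uniform norm. The *radius* of a random path or variable is
$$
\tilde d(Y)=\inf_{\varepsilon\ge0}\{\varepsilon\vee\mathbb P(\|Y\|_\infty>\varepsilon)\}.
$$
It is subadditive, and every coupling satisfies $d_{\rm P}(X,Y)\le d_{\rm P}^\infty(X,Y)\le\tilde d(X-Y)$. By Strassen's theorem [9], $d_{\rm P}^\infty$ is the infimum of this radius over couplings.

### 2.2 Model assumptions

**Assumption 1.** There is a matrix $G$ with $-G$ Hurwitz such that $|g(x)-G(x-x^\star)|\le C|x-x^\star|^2$ for all $x$.

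**Assumption 2.** $\eta_t=\eta t^{-\alpha}$ with $\eta>0$ and $2/3\le\alpha<1$.

**Assumption 3.** $\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[|\epsilon_t|^4\mid\mathcal F_{t-1}]\le C$.

**Assumption 4.** With $v_t=\mathbb E[\epsilon_t\epsilon_t^\top\mid\mathcal F_{t-1}]$, there is $S\succeq0$ such that
$$
\mathbb E\max_{n\le T}\Big|\frac1T\sum_{t\le n}(v_t-S)\Big|\le CT^{-3(1-\alpha)/2}.
$$

**Assumption 5.** $\mathbb E|\Delta_t|^4\le C\eta_t^2$.

These follow from the assumptions of [1] when, in the notation used there, $p=4$, $q=2$, $\alpha\ge2/3$, and $\gamma\ge(1-\alpha)/2$. We fix a direction $\theta$ with $\sigma^2=\theta^\top G^{-1}SG^{-\top}\theta>0$.

### 2.3 The smoothing constant

Let $U$ be the stationary solution of $dU=-GU\,du+S^{1/2}d\mathbf W$, where $\mathbf W$ is $d$-dimensional Brownian motion. Put $V=\theta^\top U$ and $X(u)=\int_0^uV$. The spectral density of $V$ is
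$$
f(\omega)=|S^{1/2}(G^\top+i\omega I)^{-1}\theta|^2,\qquad f(0)=\sigma^2 .
$$
For $F\in L^2(\mathbb R)$, the standard deviations of $\int F\,d(\sigma W)$ and $\int F\,dX$ are
$$
a(F)=\sigma\|F\|_2,\qquad b(F)=\Big(\frac1{2\pi}\int|\hat F|^2f\,d\omega\Big)^{1/2}.
$$
Define
$$
\kappa=\sup_F\frac{|a(F)-b(F)|}{\mathrm{TV}(F)},\tag{1}
$$
over nonzero step functions with compact support. By approximation in $L^2$, allowing all compactly supported functions of bounded variation gives the same supremum.

## 3. Main Results

### 3.1 The exact approximation error

**Theorem 3.1 (Exact Prokhorov asymptotics).** Under Assumptions 1–5, $0<\kappa<\infty$ and
$$
d_{\rm P}(\theta^\top\Phi_T,\sigma W)\sim d_{\rm P}^\infty(\theta^\top\Phi_T,\sigma W)\sim\kappa\,\delta_T\sim\kappa\sqrt{\frac{3(1-\alpha)}{\eta}}\;T^{-\frac{1-\alpha}2}\sqrt{\log T}.
$$

***The factor three.*** The path contains about $1/h$ memory windows. The Prokhorov distance tolerates a failure probability of about $h^{1/2}$, or $h^{3/2}=e^{-R^2/2}$ per window.

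***Comparison with the known bounds.*** The lower bound in [1, Theorem 3.5] concerns one model and leaves the constant unspecified. Theorem 3.1 holds model by model, and its constant depends on the mean field and noise only through $G$ and $S$. It also improves the order of the upper bound. At $\alpha=2/3$ the error has order $T^{-1/6}\sqrt{\log T}$. With fourth moments, the best exponent supplied by [1, Theorem 3.1] is $1/7$.

**Theorem 3.2 (The scalar constant).** Suppose $G^\top\theta=\rho\theta$, as is always the case when $d=1$. Then $\kappa=\kappa_\star\sigma/\sqrt\rho$, where
$$
\kappa_\star=\frac14\max_{\ell>0}\Big\{\sqrt{2\ell}-\sqrt{2\ell-3+4e^{-\ell}-e^{-2\ell}}\Big\}=0.2087\ldots .
$$

*Proof idea.* For $\rho=\sigma=1$, this is the best value of (1) among the functions $F=1_{[0,\ell)}-1_{[\ell,2\ell)}$, which correspond to second differences of the path. A maximizer with any fixed number of jumps obeys a conservation law, which forces its jumps to alternate in sign. The stationarity equations near its largest amplitude then show that it cannot do better. Appendix B gives the complete proof. ∎

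### 3.2 Suboptimal couplings

By the *scalar Gaussian model* we mean $g(x)=x$, $x_1=x^\star=0$, with i.i.d. standard normal noise.

**Theorem 3.3.**

(a) Under Assumptions 1–5,
$$
\tilde d\big(\theta^\top(\Phi_T-G^{-1}M_T)\big)\sim\kappa_0\delta_T,\qquad \kappa_0^2=\operatorname{Var}\big(\theta^\top G^{-1}U(0)\big).
$$
If $G^\top\theta=\rho\theta$, then $\kappa_0/\kappa=1/(\sqrt2\,\kappa_\star)=3.387\ldots$.

(b) In the scalar Gaussian model, every sequence of jointly Gaussian couplings of $\Phi_T$ and $W$ satisfies
$$
\liminf_{T\to\infty}\frac{\tilde d(\Phi_T-W)}{\delta_T}\ge\sqrt{\frac{4-\pi}{6\pi}}=0.2134\ldots>\kappa_\star .
$$

### 3.3 The Wasserstein distance for stationary input

**Theorem 3.4.** Let $\mathcal W_1$ be the Wasserstein distance on $C[0,1]$ with the uniform norm. As $N\to\infty$,
$$
\mathcal W_1\big(N^{-1/2}X(N\,\cdot),\sigma W\big)\sim\kappa\sqrt{\frac{2\log N}N}.
$$

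## 4. Proofs of the Main Results

### 4.1 Gaussian and coupling tools

For a continuous process $E$ on $[0,\infty)$, define its *tail constant*
$$
[E]=\inf\Big\{s>0:\ \sup_{j\in\mathbb N_0}\mathbb E\exp\Big(\sup_{[j,j+1]}E^2/(2s^2)\Big)<\infty\Big\}.
$$
By convexity, $[E+E']\le[E]+[E']$. If $s>[E]$ and $N\ge1$, then
$$
\mathbb P\Big(\sup_{[0,N]}|E|>sx\Big)\le CNe^{-x^2/2}.\tag{2}
$$
Suppose $E$ is centered Gaussian and $\mathbb E|E(u)-E(u')|^2\le C|u-u'|$. Dudley's bound and the Borell–TIS inequality [14] give
$$
[E]\le\sup_u\|E(u)\|_{L^2}.\tag{3}
$$

**Lemma 4.1 (Coupling two Gaussian vectors).** Let $\xi,\zeta$ be centered Gaussian vectors in $\mathbb R^n$. Suppose
$$
\big|\|\mu^\top\xi\|_{L^2}-\|\mu^\top\zeta\|_{L^2}\big|\le k\|\mu\|_1\quad\text{for all }\mu\in\mathbb R^n .
$$
For every $s>k$ there is a coupling with $\mathbb E\exp(\|\xi-\zeta\|_\infty^2/(2s^2))<\infty$.

*Proof.* Write the two laws as images of the standard Gaussian measure $\gamma$ on $\mathbb R^n$ under matrices $A$ and $B$. The hypothesis compares the support functions of their ellipsoids. It implies that for every $x$ there is $y$ with $|y|\le|x|$ and $\|Ax-By\|_\infty\le k|x|$, and symmetrically.

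Fix $k'\in(k,s)$ and consider the closed relation
$$
\mathcal R=\{(x,y):\|Ax-By\|_\infty\le k'(|x|\vee|y|)+C_0\}.
$$
For a small fixed $\varepsilon\in(0,1)$, the section $\mathcal R_x$ contains the ball of radius $2\varepsilon|x|$ about the point $y$ above. It therefore contains the ball of radius $\varepsilon|x|$ about $(1-\varepsilon)y$. Hence, for $|x|\ge r_0$ with $r_0$ large and independent of $C_0\ge0$,
$$
\gamma(\mathcal R_x)\ge e^{-(1-\varepsilon)^2|x|^2/2}\,\gamma\{|z|\le\varepsilon|x|\}\ge\gamma\{|z|\ge|x|\}.
$$
The same holds for sections in the other variable. Choose $C_0$ so that any two points of norm at most $r_0$ are related.

By Strassen's theorem [9, Theorem 11], a coupling of $\gamma$ with itself supported on $\mathcal R$ exists if $\gamma(K)+\gamma(K')\le1$ for all nonempty compact $K,K'$ with $(K\times K')\cap\mathcal R=\emptyset$. One of two such sets, say $K$, avoids the ball of radius $r_0$. If $x\in K$ has minimal norm, then
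$$
\gamma(K)\le\gamma\{|z|\ge|x|\}\le\gamma(\mathcal R_x)\le1-\gamma(K').
$$
So the coupling exists, and it has the required moment because $s>k'$. ∎

**Lemma 4.2 (Exceedances).** Consider $h^{-1+o(1)}$ jointly Gaussian standard normal variables whose pairwise correlations tend to zero uniformly. For $0<\varepsilon<1/6$, let $P_T$ be the probability that one of them exceeds $(1-\varepsilon)R$ in absolute value. Then $P_T/\delta_T\to\infty$.

*Proof.* Put $e_0=\frac32(1-\varepsilon)^2-1\in(0,\frac12)$. The single exceedance probabilities sum to $h^{e_0+o(1)}$. Two variables with correlation $\varrho$ both exceed $x$ in absolute value with probability at most $4e^{-x^2/(1+|\varrho|)}$. The pair probabilities thus sum to at most $h^{2e_0+o(1)}$. Apply Bonferroni's inequality. ∎

We next record properties of (1). Put
$$
\mathcal N(F)^2=\frac1{2\pi}\int\frac{\omega^2|\hat F|^2}{1+\omega^2}\,d\omega=\frac14\iint e^{-|s-t|}(F(s)-F(t))^2\,ds\,dt .
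$$
Since $|\omega\hat F|\le\mathrm{TV}(F)$, we have $\mathcal N(F)^2\le\mathrm{TV}(F)^2/2$. The density $f$ is smooth, even, and bounded, so $|f-\sigma^2|\le C\omega^2/(1+\omega^2)$. Therefore $|a^2-b^2|\le C\mathcal N^2$, and $\kappa<\infty$. For $F=1_{[0,\ell)}$ with $\ell$ small, $a(F)=\sigma\sqrt\ell$ and $b(F)=O(\ell)$. Hence $\kappa>0$.

If $\|F_1\|_2\le\|F\|_2$, then
$$
|a(F)-b(F)|\le|a(F_1)-b(F_1)|+C\big\{\mathcal N(F-F_1)(\mathcal N(F)+\mathcal N(F_1))\big\}^{1/2}.\tag{4}
$$
Indeed, adding $a(F)^2-a(F_1)^2\ge0$ to both $a(F_1)^2$ and $b(F_1)^2$ brings their square roots closer. The remaining discrepancy in $b(F)^2$ is the change in the quadratic form $a^2-b^2$.

We need a version of (1) for stationary paths. For $m>0$, let $\xi$ and $\zeta$ be centered stationary Gaussian processes with spectral densities $f/(m^2+\omega^2)$ and $\sigma^2/(m^2+\omega^2)$. Put
$$
\kappa(m)=\sup_\mu\Big|\,\big\|\textstyle\int\xi\,d\mu\big\|_{L^2}-\big\|\int\zeta\,d\mu\big\|_{L^2}\Big|,
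$$
over finitely supported signed measures with $|\mu|(\mathbb R)\le1$.

**Lemma 4.3 (Damping).** $\limsup_{m\downarrow0}\kappa(m)\le\kappa$.

*Proof.* Let $F(s)=\int_{t>s}e^{-m(t-s)}\mu(dt)$. Then $F'=mF-\mu$ and $|\hat F|^2=|\hat\mu|^2/(m^2+\omega^2)$. The two standard deviations are thus $b(F)$ and $a(F)$, and $\mathcal N(F)^2\le1/2$. If $\|F\|_2>m^{-1/8}$, then $|a-b|\le|a^2-b^2|/a\le Cm^{1/8}$.

Otherwise, let $F_2$ be $F$ clipped to $[-\sqrt m,\sqrt m]$, and let $F_1=F-F_2$. Then $F_1$ has compact support, $|F_1|\le|F|$, and
$$
\mathrm{TV}(F_1)\le1+m\int_{|F|>\sqrt m}|F|\le1+m^{1/4}.
$$
For $s<t$,
$$
(F_2(s)-F_2(t))^2\le4\sqrt m\,|\mu|([s,t])+2m^2(t-s)\int_s^tF^2 .
$$
Integrating gives $\mathcal N(F_2)^2\le C\sqrt m$. By (4), $|a(F)-b(F)|\le\kappa+o(1)$ uniformly in $\mu$. ∎

### 4.2 Coupling the stationary processes

**Proposition 4.4.** For every $\varepsilon>0$, one can couple $X$ and $\sigma W$ so that
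$$
X-\sigma W=E-E(0),\qquad E=E_1+E_2,\qquad[E_1]\le\kappa+\varepsilon,\qquad[E_2]\le\varepsilon,
$$
and $E_1$ has a finite range of dependence.

*Proof.* **Step 1: Low frequencies.** Let $V_m,V_m'$ be stationary Gaussian processes with spectral densities $m^2f/(m^2+\omega^2)$ and $m^2\sigma^2/(m^2+\omega^2)$. Generate both from one white noise, using the nonnegative square roots of these densities. Let $(\xi,\zeta)$ be any coupling of the damped processes, independent of this white noise. Adding the spectral densities of the increments shows that
$$
X=\xi-\xi(0)+\int_0^\cdot V_m,\qquad\sigma W=\zeta-\zeta(0)+\int_0^\cdot V_m'
$$
have the correct laws.

The difference $V_m-V_m'$ is the derivative of a stationary Gaussian process $E_0$ with spectral density
$$
\frac{(\sqrt f-\sigma)^2m^2}{\omega^2(m^2+\omega^2)}\le\frac{Cm^2}{m^2+\omega^2}.
$$
By (3), $[E_0]\le C\sqrt m$. Fix $m$ with $[E_0]\le\varepsilon/3$ and $\kappa(m)<\kappa+\varepsilon$.

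**Step 2: Localization.** For an integer $L$ and $j\in\mathbb Z$, put $\chi_j(u)=\cos(\frac\pi2(u/L-j))$ when $|u/L-j|\le1$, and $\chi_j(u)=0$ otherwise. Then $\sum_j\chi_j^2=1$.

Let $k\in L^2(\mathbb R)$ be a real moving-average kernel for $\xi$. With independent two-sided Brownian motions $W_j$, set
$$
\xi_j(u)=\int k(u-s)\,dW_j(s),\qquad\xi(u)=\sum_j\int k(u-s)\chi_j(s)\,dW_j(s).
$$
The process $\xi$ has the required law, and the $\xi_j$ are mutually independent with that same law. Moreover,
$$
\operatorname{Var}\Big(\xi(u)-\sum_j\chi_j(u)\xi_j(u)\Big)\le\int k(v)^2\Big(2\wedge\frac{\pi^2v^2}{4L^2}\Big)dv\longrightarrow0\quad(L\to\infty).
$$
Let $\Pi$ denote linear interpolation on $n^{-1}\mathbb Z$. Then $\operatorname{Var}(\xi_j(u)-\Pi\xi_j(u))\le C/n$. By (3), for large $L$ and $n$,
$$
\Big[\xi-\sum_j\chi_j\Pi\xi_j\Big]\le\varepsilon/3 .
$$
Construct $\zeta$ and $(\zeta_j)$ in the same way, with the same bound.

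**Step 3: Nonlinear coupling in each window.** Apply Lemma 4.1 to the grid values of $\xi_j$ and $\zeta_j$ in the support of $\chi_j$, independently for each $j$. Their maximal differences $D_j$ are then i.i.d., with $\mathbb E\exp(D_j^2/(2(\kappa+\varepsilon)^2))<\infty$. Draw the remaining variables on each side from their conditional law given that side's grid values.

Put $E_1=\sum_j\chi_j\Pi(\xi_j-\zeta_j)$, which has dependence range $2L$. On $[jL,(j+1)L]$, the Cauchy–Schwarz inequality gives
$$
E_1^2\le D_j^2+D_{j+1}^2 .
$$
The two terms are independent, so $[E_1]\le\kappa+\varepsilon$. Thus overlapping the windows does not increase the tail constant. Finally, $E_2=E_0+\xi-\zeta-E_1$ is a sum of three processes with tail constant at most $\varepsilon/3$. ∎

### 4.3 Reduction to a Gaussian path

Put
$$
N=\frac1{(1-\alpha)h},\qquad u(r)=Nr^{1-\alpha},\qquad w(u)=\sqrt h\,(u/N)^{\frac{\alpha}{2(1-\alpha)}} .
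$$
Then $w^2\,du=dr$, so $r\mapsto\int_0^{u(r)}w\,dW$ is standard Brownian motion. Define
$$
\Psi_T(r)=\int_0^{u(r)}w\,dX .
$$

**Proposition 4.5.** Under Assumptions 1–5, the recursion can be coupled with $U$ so that $\tilde d(\theta^\top\Phi_T-\Psi_T)=o(\delta_T)$. Under the same coupling, with $u_n=u(n/T)$,
$$
\tilde d\Big(\max_{n\le T}\big|\theta^\top(\Phi_T-G^{-1}M_T)(n/T)+w(u_n)\theta^\top G^{-1}U(u_n)\big|\Big)=o(\delta_T).
$$
In the scalar Gaussian model there is a coupling with $\sup_r\|\Phi_T(r)-\Psi_T(r)\|_{L^2}=O(h)$.

The proof is in Appendix A.

### 4.4 Completion of the proofs

*Proof of Theorem 3.1.* By Proposition 4.5, we may replace $\theta^\top\Phi_T$ by $\Psi_T$.

**Upper bound.** Use the coupling of Proposition 4.4. Since $w(0)=0$,
$$
\int_0^uw\,d(X-\sigma W)=w(u)E(u)-\int_0^uw'E .
$$
We have $0\le w'\le C\sqrt h/N$, because $\alpha\ge2/3$. The supremum of this difference is therefore at most
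$$
\sqrt h\Big(\sup_{[0,N]}|E_1|+2\sup_{[0,N]}|E_2|+\frac CN\int_0^N|E_1|\Big).
$$
The last term in parentheses has bounded mean and variance $O(1/N)$, by the finite range of dependence. Apply Chebyshev's inequality to it, and apply (2) with $x=R$ to the other terms. Outside an event of probability $O(Nh^{3/2}+1/N)=o(\delta_T)$, the display is at most $(\kappa+6\varepsilon)\delta_T+C\sqrt h$. Hence $\limsup d_{\rm P}^\infty/\delta_T\le\kappa$.

**Lower bound.** Fix $0<k<\kappa$ and a step function $F$ with $\mathrm{TV}(F)=1$ and $|a(F)-b(F)|>k$. Write $-dF=\sum_i\mu_i\delta_{t_i}$, so that $\sum_i|\mu_i|=1$, and define
$$
\mathcal T_rx=h^{-1/2}\sum_i\mu_i\,x(r+ht_i).
$$
Under $\sigma W$, this has standard deviation $a(F)$. For $\Psi_T$, a change of variables gives
$$
\mathcal T_r\Psi_T=\int F_{T,r}(v)V(u(r)+v)\,dv,\qquad F_{T,r}\to r^{\alpha/2}F(r^\alpha\,\cdot)\ \text{ in }L^2 .\tag{5}
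$$
For $r$ in a compact subset of $(0,1)$, the convergence is uniform and the supports are bounded. The limiting standard deviation tends to $b(F)$ as $r\uparrow1$.

We can therefore label the two processes $Y_+,Y_-$, and choose a closed interval $I'\subset(0,1)$ and positive numbers $s_+>s_-+k$, so that for large $T$,
$$
\|\mathcal T_rY_+\|_{L^2}\ge s_+,\qquad\|\mathcal T_rY_-\|_{L^2}\le s_-\qquad(r\in I').
$$
Choose $\varepsilon<1/6$ with $(1-\varepsilon)s_+-k>(1+\varepsilon)s_-$. Let $\mathcal G$ be a grid of mesh $h\log(1/h)$ in a fixed closed interval interior to $I'$. Put
$$
\Gamma=\Big\{x\in C[0,1]:\max_{r\in\mathcal G}|\mathcal T_rx|\ge(1-\varepsilon)s_+R\Big\}.
$$
The covariance of $V$ decays exponentially, so Lemma 4.2 gives $\mathbb P(Y_+\in\Gamma)/\delta_T\to\infty$.

Suppose $d_{\rm S}(x,y)<k\delta_T$ for some $x\in\Gamma$, with time change $\lambda$. Then for some $r\in\mathcal G$,
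$$
h^{-1/2}\Big|\sum_i\mu_i\,y(\lambda(r+ht_i))\Big|\ge((1-\varepsilon)s_+-k)R .
$$
Let $h'=h/\log^2(1/h)$, and let $r'$ be the point of $h'\mathbb Z$ nearest to $\lambda(r)$. For large $T$, the slope bound on $\lambda$ gives $r'\in I'$ and $|\lambda(r+ht_i)-r'-ht_i|\le h'$. So one of the following holds:

- $y$ oscillates by more than $\sqrt h$ on an interval of length $h'$;
- $|\mathcal T_{r'}y|\ge(1+\varepsilon)s_-R$ for some $r'\in I'\cap h'\mathbb Z$.

Since $f$ is bounded, the increments of $Y_-$ have variance at most $C$ times their length. By the Gaussian bounds behind (3), the first event has probability at most $Ch'^{-1}e^{-ch/h'}$. The second has probability at most $Ch'^{-1}h^{3(1+\varepsilon)^2/2}$. Both are $o(\delta_T)$.

The Prokhorov inequality thus fails for $\Gamma$ at radius $k\delta_T$. Let $k\uparrow\kappa$. ∎

*Proof of Theorem 3.3.* (a) By Proposition 4.5, it suffices to find the radius of $\max_nw(u_n)|\theta^\top G^{-1}U(u_n)|$. It is at most $(\kappa_0+o(1))\delta_T$ by (2) and (3). For the reverse bound, apply Lemma 4.2 at times $u_n\ge(1-\varepsilon)N$ spaced about $\log N$ apart, and let $\varepsilon\downarrow0$. If $G^\top\theta=\rho\theta$, then $\kappa_0^2=\sigma^2/(2\rho)$, and Theorem 3.2 gives the ratio.

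(b) Put $\omega_j=\pi j/L$ and $e_j(t)=\sqrt{2/L}\cos(\omega_jt)$ on $[0,L]$, for $j\ge1$. Up to sign, the statistic $h^{-1/2}\int_0^Le_j(t)x(r+ht)\,dt$ corresponds to
$$
F_j(t)=\sqrt{2/L}\,\omega_j^{-1}\sin(\omega_jt)\,1_{[0,L]}(t).
$$
We have $a(F_j)=1/\omega_j$. Using the covariance $\frac12e^{-|t|}$ of $V$, we also have $b(F_j)^2=\omega_j^{-2}(1+\omega_j^2)^{-1}+O(1/L)$, uniformly for $\omega_j$ in compact subsets of $(0,\infty)$.

Under any coupling, the $L^2$ distance between two centered variables is at least the difference of their standard deviations. Combine this with Bessel's inequality, Proposition 4.5, and the computation (5) with $r\uparrow1$. We obtain
$$
\liminf_{T\to\infty}h^{-1}\sup_r\mathbb E(\Phi_T(r)-W(r))^2\ge\frac1L\sum_j(a(F_j)-b(F_j))^2 .
$$
As $L\to\infty$, the lower limit of the right side is at least
$$
\frac1\pi\int_0^\infty\omega^{-2}\big(1-(1+\omega^2)^{-1/2}\big)^2d\omega=\frac{4-\pi}{2\pi}.
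$$
Under a jointly Gaussian coupling, each $\Phi_T(r)-W(r)$ is normal. The radius of $N(0,s^2)$ increases with $s$ and is asymptotic to $s\sqrt{2\log(1/s)}$ as $s\downarrow0$. This gives the claim. ∎

*Proof of Theorem 3.4.* Proposition 4.4 and (2) give
$$
\mathbb E\sup_{[0,N]}|E-E(0)|\le(\kappa+3\varepsilon)\sqrt{2\log N}+O(1).
$$
For the lower bound, take $F,\mu_i,t_i$ as in the proof of Theorem 3.1. The functional $x\mapsto\max_j|\sum_i\mu_ix(j+t_i)|$, over integers $j$ with all $j+t_i\in[0,N]$, is 1-Lipschitz. Under either law, it is the maximum modulus of a stationary Gaussian sequence whose correlations tend to zero. A union bound and the Sudakov–Fernique inequality [14], the latter along a sparse subsequence, show that its two expectations are asymptotic to $a(F)\sqrt{2\log N}$ and $b(F)\sqrt{2\log N}$. Take the supremum over $F$ and rescale. ∎

## 5. Related Work

**Gaussian approximation of SA.** The closest work is [1], from which we take the model, the metric, and the idea of testing local path increments. Keslin and Wu [8] prove strong approximation bounds for constant-step SGD. For the endpoint of averaged linear SA, Butyrin et al. [6] identify the leading constant in convex distance. That error has order $T^{\alpha-1}$ and comes from a covariance correction. Belomestny et al. [7] give endpoint lower bounds for nonlinear SGD. To our knowledge, no leading constant was known for the path.

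**Functional limits with Gaussian input.** Lototsky [5] gives the order $\sqrt{\log N/N}$ in the scalar case of Theorem 3.4. His upper bound uses the noise-driven coupling, and his upper and lower constants for this process differ.

**Methods.** Lemma 4.1 rests on Strassen's theorem. Yu [10] studies large deviations for Strassen's transport problem, and Pydi and Jog [11] construct optimal threshold couplings of univariate Gaussians. The quadratic partition of unity is borrowed from IMS localization for Schrödinger operators. Lemma A.1 combines continuous martingale embeddings, as in [12], with the classical device of completing a conditional variance by Gaussian noise, as in [13]. Theorem 3.2 is a sharp inequality of Kolmogorov type, in the tradition of [15].

## 6. Conclusion

For $2/3\le\alpha<1$, the distance from a projected SA path to Brownian motion has an exact leading term determined by the linearization. In dimension one, it is detected by second differences and is less than a third of the error of the noise-driven coupling.

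We have not treated $\alpha<2/3$, where the nonlinear drift of order $T^{1/2-\alpha}$ can dominate. When $\theta$ is not an eigenvector of $G^\top$, the constant is given only by (1). The vector-valued problem also remains open.

## Appendix A. Proof of the Gaussian Reduction

### A.1 Gaussian approximation of the vector noise

The projected path depends on all coordinates of the noise, so a scalar embedding does not suffice.

**Lemma A.1.** The noise can be coupled with i.i.d. $N(0,S)$ vectors $\epsilon_t'$ so that
$$
\tilde d\Big(T^{-1/2}\max_{n\le T}\Big|\sum_{t\le n}(\epsilon_t-\epsilon_t')\Big|\Big)\le C\sqrt h\,(\log T)^{1/3}.
$$

*Proof.* Realize the pairs $(\epsilon_t,v_{t+1})$ successively as Borel functions of the earlier pairs and of the increment of a scalar Brownian motion over $[t-1,t]$. Let $(\mathcal H_s)$ be the Brownian filtration. Then $\mathcal M_s=\mathbb E[\sum_{t\le T}\epsilon_t\mid\mathcal H_s]$ is a continuous martingale that equals the noise sums at integer times.

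Its matrix bracket increments $Q_t=\langle\mathcal M\rangle_t-\langle\mathcal M\rangle_{t-1}$ satisfy $\mathbb E[Q_t\mid\mathcal H_{t-1}]=v_t$. The Burkholder–Davis–Gundy inequality gives $\mathbb E|Q_t|^2\le C$.

Put $\Lambda=Th(\log T)^{-1/3}$, and let $\mathcal M'$ be $\mathcal M$ stopped when $|\langle\mathcal M\rangle_s-sS|$ reaches $\Lambda$. Use Doob's inequality for $\sum(Q_t-v_t)$, Assumption 4, and monotonicity of the bracket between integers. For large $T$, the probability of stopping by time $T$ is at most
$$
CT\Lambda^{-2}+CTh^{3/2}\Lambda^{-1}\le C\sqrt h\,(\log T)^{1/3}.
$$

Let $\Sigma_n=\Lambda I+nS-\langle\mathcal M'\rangle_n\succeq0$, and let $Y_n$ have conditional law $N(0,\Sigma_n)$ given $\mathcal H_n$. For each $z$, the process $\exp(iz^\top\mathcal M'+\frac12z^\top\langle\mathcal M'\rangle z)$ is a bounded martingale. Hence, given $\mathcal H_{n-1}$,
$$
\mathcal M'_n-\mathcal M'_{n-1}+Y_n\sim N(0,\Sigma_{n-1}+S).
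$$
This is also the conditional law of $Y_{n-1}+\epsilon_n'$ for an independent $\epsilon_n'\sim N(0,S)$.

We can therefore build the coupling inductively. Draw $\epsilon_n'$ independently of everything constructed so far. Then draw the next Brownian segment and $Y_n$ from their conditional law given the Brownian past and
$$
\mathcal M'_n-\mathcal M'_{n-1}+Y_n=Y_{n-1}+\epsilon_n' .
$$
At each step, the Brownian path up to time $n$ and $Y_n$ have the prescribed joint law. Summing gives $\sum_{t\le n}\epsilon_t'-\mathcal M_n'=Y_n-Y_0$.

If no stopping occurs, then $\Sigma_n\preceq2\Lambda I$ for all $n\le T$. Also,
$$
\mathbb P\big(|Y_n|>C\sqrt{\Lambda\log T},\ \Sigma_n\preceq2\Lambda I\big)\le T^{-2}.
$$
A union bound completes the proof. ∎

### A.2 Proof of Proposition 4.5

Put $B_t=I-\eta_tG$. Lemmas 4.7 and 4.8 of [1] give $|\prod_{i=j+1}^kB_i|\le C\exp(-c\sum_{i=j+1}^k\eta_i)$. Together with the step-size ratio bound there, they imply
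$$
\sum_{j\le k}\Big|\prod_{i=j+1}^kB_i\Big|\,\eta_jj^s\le C_sk^s\qquad(s\in\mathbb R).\tag{6}
$$
The same bound follows for $\tilde B_i=(\eta_{i-1}/\eta_i)B_i$.

**Step 1: The linear recursion is Lipschitz.** For any input $(z_t)$ with partial sums $Z_n$, let $L_1=0$ and $L_{t+1}=B_tL_t+\eta_tz_t$. Put $\ell_t=L_{t+1}/\eta_t$ and $d_t=\eta_t^{-1}-\eta_{t-1}^{-1}$. Then
$$
\ell_t=\tilde B_t\ell_{t-1}+z_t,\qquad G\sum_{t\le n}L_t=Z_n-\ell_n+\sum_{t=2}^nd_tL_t.\tag{7}
$$
We have $\ell_t-Z_t=\tilde B_t(\ell_{t-1}-Z_{t-1})+(\tilde B_t-I)Z_{t-1}$ and $|\tilde B_t-I|\le C\eta_t$. By (6), $|\ell_t|\le C\max_{n\le t}|Z_n|$.

Since $d_t\downarrow0$, Abel summation bounds $|\sum_{t_0<t\le n}d_tL_t|$ by $2d_{t_0}\max_{k\le n}|\sum_{t\le k}L_t|$. For a large fixed $t_0$, this can be absorbed into the left side of (7). Hence
$$
\max_{n\le T}\Big|\sum_{t\le n}L_{t+1}\Big|\le C\max_{n\le T}|Z_n|.\tag{8}
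$$

**Step 2: The nonlinear remainder.** Take $z_t=\epsilon_t$ and put $r_t=g(x_t)-G\Delta_t$. Assumptions 1 and 5 give $\|r_t\|_{L^2}\le C\eta_t$. By (6),
$$
\|\Delta_t-L_t\|_{L^2}\le C\eta_t,\qquad\mathbb E|L_t|^2\le C\eta_t .
$$
In particular, $\sum_t|\Delta_t-L_t|^2$ has finite mean.

Let $P\succ0$ solve $G^\top P+PG=I$, and put $\mathcal V_t=L_t^\top PL_t/\eta_{t-1}$. For all large $t$,
$$
\mathcal V_{t+1}\le\mathcal V_t-\tfrac12|L_t|^2+2(B_tL_t)^\top P\epsilon_t+\eta_t\epsilon_t^\top P\epsilon_t .
$$
The last two terms consist of a predictable part at most $C\eta_t$ and a martingale difference of variance at most $C\eta_t$. Summing and applying Chebyshev's inequality gives $\sum_{t\le T}|L_t|^2\le CT^{1-\alpha}$ outside an event of probability $O(h)$. By Markov's inequality, the same holds for $\sum_{t\le T}|r_t|\le C\sum_{t\le T}|\Delta_t|^2$.

Apply (8) to the input $r_t$. The initial condition contributes $O(T^{-1/2})$ to the path. Replacing $\Delta$ by $L$ therefore costs a radius $O(T^{1/2-\alpha}+h)=O(\sqrt h)$, since $\alpha\ge2/3$.

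**Step 3: Gaussian input.** By Lemma A.1 and (8), replacing $\epsilon$ by $\epsilon'$, both in $L$ and in $M_T$, costs a radius $o(\delta_T)$. From now on $z_t=\epsilon_t'$.

**Step 4: Continuous time.** For real $t>0$, let $\tilde\ell(t)=\eta_t^{-1/2}U(u(t/T))$, with $\tilde\ell(0)=0$. Then
$$
d\tilde\ell=\Big(\frac\alpha{2t}I-\eta_tG\Big)\tilde\ell\,dt+S^{1/2}d\mathbf B,\qquad\sqrt T\,\Psi_T(t/T)=\theta^\top\int_0^t\eta_s\tilde\ell(s)\,ds,
$$
for a standard Brownian motion $\mathbf B$. Identify $\epsilon_t'$ with $S^{1/2}(\mathbf B(t)-\mathbf B(t-1))$.

We have $\|\tilde\ell(t)\|_{L^2}\le Ct^{\alpha/2}$, and increments of $\tilde\ell$ within a unit interval are bounded in $L^2$. Thus, for $t\ge2$,
$$
\|\tilde\ell(t)-\tilde B_t\tilde\ell(t-1)-\epsilon_t'\|_{L^2}\le C(\eta_t+t^{\alpha/2-1}).
$$
By (6), $\|\ell_n-\tilde\ell(n)\|_{L^2}\le Cn^{3\alpha/2-1}$. Subtracting the integrated equation for $\tilde\ell$ from (7) gives
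$$
G\Big(\sum_{t\le n}L_t-\int_0^n\eta_s\tilde\ell\,ds\Big)=\tilde\ell(n)-\ell_n+\sum_{t=2}^nd_tL_t-\frac\alpha2\int_0^n\frac{\tilde\ell(s)}s\,ds .
$$

By (8) and Doob's inequality, $\|\sum_{t\le k}L_t\|_{L^2}\le C\sqrt k$. Abel summation then gives $\|\sum_{t=2}^nd_tL_t\|_{L^2}\le Cn^{\alpha-1/2}$. Since $U$ has bounded spectral density, the last integral has mean square at most $C\int_0^ns^{-2}\eta_s^{-2}\,ds\le Cn^{2\alpha-1}$.

After division by $\sqrt T$, the two paths thus differ at grid points by centered Gaussian variables of standard deviation $O(h)$. Between grid points they move by at most $CT^{-1/2}(\max_{t\le T+1}|L_t|+\sup_{[0,N]}|U|)$, and by $O(T^{-1/2})$ in $L^2$ at each fixed time. A union bound and (2) show that their difference has radius $O(h\sqrt{\log T})$. This proves the first and third assertions.

The second follows from (7), the same estimates, and the identity $T^{-1/2}\tilde\ell(n)=w(u_n)U(u_n)$. ∎

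## Appendix B. Proof of Theorem 3.2

Here $f=\sigma^2\rho^2/(\rho^2+\omega^2)$, so by scaling we may take $\sigma=\rho=1$. Write
$$
A=\|F\|_2,\qquad\varphi=\tfrac12e^{-|\cdot|}*F,\qquad B^2=\int F\varphi=A^2-\mathcal N(F)^2 .
$$
For $F_\ell=1_{[0,\ell)}-1_{[\ell,2\ell)}$, we have $\mathrm{TV}=4$, $A^2=2\ell$, and $\mathcal N^2=3-4e^{-\ell}+e^{-2\ell}$. Hence $\kappa\ge\kappa_\star$. The choice $\ell=\log3$ gives
$$
8\kappa_\star^2>K:=0.348 .
$$
Let $\kappa_n$ be the supremum in (1) over functions with at most $n$ jumps, with $\kappa_1=0$. Suppose for contradiction that $\kappa_n>\kappa_\star$, with $n$ minimal.

### Step 1: A maximizer exists

Take a maximizing sequence with $\mathrm{TV}=1$. Since $A-B\le1/(2A)$, the norms $A$ are bounded.

Suppose the distance between two consecutive jumps diverges along a subsequence. The value of $F$ between them then tends to zero. Replace it by zero. This changes $\mathrm{TV}$ by $o(1)$, and by (4) it lowers $A-B$ by at most $o(1)$.

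The new function consists of two distant parts, each with fewer than $n$ jumps. Over these parts, $A^2$ and $\mathrm{TV}$ add, and $B^2$ adds up to $o(1)$. The triangle inequality in $\mathbb R^2$ gives $\kappa_n\le\kappa_{n-1}$, a contradiction.

The distances are therefore bounded. After translation, a subsequence converges to a maximizer $F$. Put $\lambda=B/A\in(0,1)$ and $\beta=1-\lambda$.

### Step 2: Stationarity

Let $\langle\cdot\rangle$ denote the average with weight proportional to $|\hat F|^2$, and let $r=(1+\omega^2)^{-1}$. Then $\langle r\rangle=\lambda^2$. Stationarity under dilations of $F$ gives
$$
\lambda-\lambda^2=2\langle r-r^2\rangle\le2(\lambda^2-\lambda^4),\qquad\text{so}\qquad\lambda\ge\frac{\sqrt3-1}2.\tag{9}
$$

Let $F=c_i$ on $I_i=(t_{i-1},t_i)$ for $1\le i\le k$, where $c_0=c_{k+1}=0$ and consecutive values differ. Put $z=\lambda F-\varphi$. Varying $t_i$ and $c_i$ gives
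$$
\varphi(t_i)=\frac\lambda2(c_i+c_{i+1}),\qquad\int_{I_i}z=B\kappa_n\{\operatorname{sgn}(c_i-c_{i-1})+\operatorname{sgn}(c_i-c_{i+1})\}.\tag{10}
$$

The function $\varphi$ is $C^1$ and satisfies $\varphi''=\varphi-F$. Hence $\varphi'^2-(F-\varphi)^2+\beta F^2$ is constant between jumps. It is continuous across jumps by (10), and it vanishes at infinity. It is therefore identically zero. If $c_i\ne0$, this means that on $I_i$,
$$
z=\pm\sqrt\beta\,|c_i|\cosh(t-t_i^*)-\beta c_i\tag{11}
$$
for some $t_i^*\in\mathbb R$. If $c_i=0$, then $z$ is a multiple of $e^t$ or of $e^{-t}$.

By (10), the endpoint values of $z$ on $I_i$ are $\lambda(c_i-c_{i\pm1})/2\ne0$. In both cases, $z$ has a constant sign $s_i$ on $I_i$. This is also the sign of $c_i-c_{i\pm1}$, so the $s_i$ alternate.

Put $a_i=s_ic_i$ and $a_0=a_{k+1}=0$. Then $a_i+a_{i+1}=|c_i-c_{i+1}|>0$ and $\mathrm{TV}(F)=2\sum_ja_j$. Since $\kappa_n\mathrm{TV}(F)=\beta B/\lambda$, equation (10) becomes
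$$
\frac{2\beta}\lambda\int_{I_i}|z|=8\kappa_n^2\sum_ja_j\qquad\text{for every }i.
$$

For $x\ge0$, define
$$
c=\frac2\lambda-1,\qquad D(x)=\sqrt{1+2cx+x^2},\qquad\tau(x)=\operatorname{arcosh}\frac{c+x}{\sqrt{c^2-1}},
$$
$$
p(x)=\frac{2\beta}\lambda\int_0^{\tau(x)}(\sqrt\beta\cosh t-\beta)\,dt=\beta\{D(x)-(c-1)\tau(x)\}.
$$
If $a_i>0$, then by (11) the endpoints of $I_i$ lie within $\tau(a_{i\pm1}^+/a_i)$ of $t_i^*$. Consequently,
$$
8\kappa_n^2\sum_ja_j\le a_i\,p(a_{i-1}^+/a_i)+a_i\,p(a_{i+1}^+/a_i).\tag{12}
$$

We have $p'=\beta\nu$, where $\nu(x)=(1+x)/D(x)\le1$. Thus $p$ is concave on $[0,1]$ and convex on $[1,\infty)$. It follows that
$$
q(y)=y\{p(0)+p(1/y)\},\qquad q(0)=\beta,
$$
is convex on $[0,1]$.

### Step 3: Two inequalities near the largest amplitude

Normalize $\max_ia_i=1$. Let $x\ge y$ be the positive parts of the two neighbors of a largest amplitude. If $y>0$, let $y'$ be the positive part of the next amplitude beyond $y$. Otherwise put $y'=0$.

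Pairing consecutive terms shows that every initial or terminal partial sum of the $a_i$ is nonnegative. Each such sum is therefore at least the positive part of its innermost term. Hence $\sum_ja_j\ge1+x+y+y'$.

Put $s=x+y$ and $P=p(x)+p(y)-K(1+s)$. Applying (12) at the largest amplitude gives
$$
P\ge Ky'\ge0.\tag{13}
$$
If $y>0$, applying (12) at $y$ gives $K(1+s+y')\le q(y)+\beta y'$. By (9), $\beta<2K$. Therefore
$$
K(1+s)\le q(y)+P\qquad\text{if }y>0.\tag{14}
$$

### Step 4: Dependence on $\lambda$

With $v=4x/(1+x)^2\in[0,1]$, we have
$$
p(0)=\frac\lambda2-\sum_{j\ge2}\frac{2\lambda^j}{j^3-j},\qquad\nu^2=\frac\lambda{\lambda+\beta v},\qquad\partial_\lambda p'=\nu\Big(\frac{1-\nu^2}{2\lambda}-1\Big).
$$
The function $\nu$ is nondecreasing and concave in $\lambda$, so $\beta\nu$ is concave in $\lambda$. Thus $\partial_\lambda^2p(x)\le-2/3$ for all $x\ge0$.

The same formulas show that $p(x)$ decreases in $\lambda$ for $\lambda\ge0.6$. In refuting (13) and (14), we may therefore replace $\lambda$ by $\lambda\wedge0.6$. By (9), we then have $\delta:=\lambda-4/9\in[-0.079,0.156]$, and
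$$
p(x)\le p_0(x)+\delta p_1(x)-\delta^2/3.\tag{15}
$$
Here $p_0$ and $p_1$ are the values of $p$ and $\partial_\lambda p$ at $\lambda=4/9$. Explicitly, with $c=7/2$,
$$
p_0=\frac59\Big(D-\frac52\tau\Big),\qquad p_1=\frac{65}8\tau-D-\frac{5(1+8x)}{4D}.
$$

The $x$-derivative of the right side of (15) is $\nu\{\frac59-\delta+\frac98\delta(1-\nu^2)\}$, with $\nu$ evaluated at $\lambda=4/9$. This increases in $\nu\in[0,1]$ for our range of $\delta$. So the right side of (15) is concave on $[0,1]$ and lies below its tangents there.

We need the following values. Rounding errors in this table and in the coefficients below are smaller than the margins in all the strict inequalities we use.

| $x$ | $p_0$ | $p_1$ | $p_0'$ | $p_1'$ |
|---|---|---|---|---|
| 0 | 0.14737 | 0.13788 | | |
| 0.05 | 0.17369 | 0.09585 | 0.50159 | −0.71511 |
| 0.2 | 0.24234 | 0.01633 | 0.42679 | −0.41402 |
| 1 | 0.54900 | −0.21166 | 0.37037 | −0.25000 |
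| 5 | 2.14235 | −1.52156 | | |
| 10 | 4.39004 | −4.00194 | | |

In particular,
$$
q(0.1)\le0.4538-0.3864\delta<0.485,\qquad q(0.2)<0.481,\qquad q(1)<0.703.\tag{16}
$$

### Step 5: The case $y>0$

Using the tangent at $0.2$ for both $x$ and $y$ gives
$$
P\le\big(-0.0025+0.0327\delta-\tfrac23\delta^2\big)+(0.0788-0.4140\delta)(s-0.4).
$$
The first bracket is below $-0.002$, and the coefficient of $s-0.4$ lies in $(0,0.112)$. By (13), $s>0.4$ and $P\le0.112(s-0.4)$. Then (14) yields
$$
q(y)\ge0.4872+0.236(s-0.4).
$$
Since $s\ge2y$, convexity of $q$ and (16) rule out $y\in[0.1,0.2]$ and $y\in[0.2,1]$. Hence $(x,y)\in[0.3,1]\times[0,0.1]$.

By (13) and (14), $9P+q(y)-K(1+s)\ge0$. We bound this expression above using the tangent at $1$ for $x$, the tangent at $0.05$ for $y$, and the chord of $q$ over $[0,0.1]$. The resulting bound is affine in $(x,y)$, with these values at the corners:

| $(x,y)$ | upper bound |
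|---|---|
| $(0.3,\,0)$ | $-0.023-0.145\delta-6\delta^2$ |
| $(0.3,\,0.1)$ | $-0.021-0.175\delta-6\delta^2$ |
| $(1,\,0)$ | $-0.125-1.720\delta-6\delta^2$ |
| $(1,\,0.1)$ | $-0.124-1.750\delta-6\delta^2$ |

Each is below $-0.01$ for $\delta\ge-0.079$. This is a contradiction.

### Step 6: The case $y=0$

Using (15) at $0$ and the tangent at $1$ gives
$$
P\le0.0004-0.0738\delta-(0.0224-0.25\delta)(1-x)-\tfrac23\delta^2 .
$$
For $\delta\ge1/18$, this is below $-0.005$ at both $x=0$ and $x=1$, contradicting (13). So $\lambda<1/2$.

By (9) and (16), we then have $p'(1)=\beta\sqrt\lambda>0.353>q(1)/2$. Now (12) and concavity of $p$ give
$$
8\kappa_n^2(1+x)\le p(0)+p(x)\le q(1)-p'(1)(1-x)\le\tfrac12q(1)(1+x).
$$

Finally, put $\ell=\tau(0)+\tau(1)=-\log(1-\sqrt\lambda)$, and let $A_\ell,B_\ell$ be the norms of $F_\ell$. Then
$$
q(1)=\frac\beta\lambda\big(\lambda+2\sqrt\lambda-2\beta\ell\big)=\frac\beta\lambda\big(\lambda A_\ell^2-B_\ell^2\big)=(A_\ell-B_\ell)^2-\frac{(\lambda A_\ell-B_\ell)^2}\lambda\le16\kappa_\star^2 .
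$$
Thus $\kappa_n\le\kappa_\star$, again a contradiction. Hence $\kappa=\kappa_\star$. ∎
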